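\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\BOX}{\hfill\rule{2.2mm}{2.2mm}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{{\mathcal I^*}}
\newcommand{\J}{{\mathcal J^*}}
\newcommand{\K}{{\mathcal K^*}}
\newcommand{\rge}{\operatorname{range}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{eg}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Rigidity of the relaxed constant positive linear dependence constraint qualification for bilevel programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} The combined program reformulates a bilevel program by imposing both the value function constraint and the lower level KKT conditions. Xu and Ye proposed the relaxed constant positive linear dependence constraint qualification (RCPLD) as a verifiable constraint qualification for it. In this paper we ask which bilevel programs satisfy this condition. Under any one of three standard assumptions on the lower level, we show that RCPLD makes the value function constraint locally redundant, so that it holds only where the first order approach is already valid. For smooth programs with lower level linear independence and no active upper level constraints we give a complete classification, without assuming convexity, uniqueness, strict complementarity or a second order condition. In the unconstrained case RCPLD holds if and only if the lower level objective has the local form $V(x)+\varphi(Ay-\chi(x))$ with $V$, $\chi$ smooth and $\varphi$ smooth and strongly convex. Finally we prove that, for almost every perturbation of the lower level objective, RCPLD holds only where the constraints locally leave no freedom to either player.

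\section{Introduction}

Optimality conditions for a bilevel program are usually derived by rewriting it as a single level problem and imposing a constraint qualification. Since the classical constraint qualifications fail for these reformulations, it is important to know which problems the weaker ones cover. We consider the bilevel program
\[
({\rm BP})\qquad \min\ F(x,y)\quad {\rm s.t.}\quad y\in S(x),\ G(x,y)\le 0,\ H(x,y)=0,
\]
where $S(x)$ and $V(x)$ are the solution set and the optimal value of
\[
({\rm P}_x)\qquad \min_y\ f(x,y)\quad {\rm s.t.}\quad g(x,y)\le 0,\ h(x,y)=0 .
\]
Here $x\in\R^d$ and $y\in\R^s$ with $d,s\ge1$, and $G,H,g,h$ take values in $\R^p,\R^q,\R^m,\R^n$. We assume throughout that $F$ is locally Lipschitz, that $G,H$ are $C^1$, that $f,g,h$ are $C^2$, and that $V$ is Lipschitz near the point under consideration.

Put $z:=(x,y,u,v)$ and $L(z):=f+\langle u,g\rangle+\langle v,h\rangle$. The first order approach replaces $({\rm P}_x)$ by its Karush-Kuhn-Tucker (KKT) conditions:
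\[
({\rm KP})\qquad \min_z\ F\quad {\rm s.t.}\quad \nabla_yL=0,\ \ h=0,\ \ 0\le -g\perp u\ge 0,\ \ G\le0,\ \ H=0 .
\]
Mirrlees \cite{Mirrlees} showed that a solution of (BP) need not even be stationary for (KP) if the lower level is nonconvex. The value function approach \cite{Outrata,yz} uses instead the constraint
\[
w(x,y):=f(x,y)-V(x)\le0 .
\]
Ye and Zhu \cite{yz2} united the two approaches in the combined program
\[
({\rm CP})\qquad \min_z\ F\quad {\rm s.t.}\quad w\le 0,\ \ z \mbox{ is feasible for (KP)}.
\]
The no nonzero abnormal multiplier constraint qualification fails for (CP) \cite{yz2}. For the value function reformulation, even the first order sufficient condition for metric subregularity fails \cite[Proposition 5.1]{BaiYe}.

Conditions of constant rank type tolerate abnormal multipliers. They go back to Janin \cite{Janin}, and include the relaxed constant rank constraint qualification (RCRCQ) \cite{MS} and the relaxed constant positive linear dependence constraint qualification (RCPLD) \cite{AHSS}. Xu and Ye \cite{XuYe} extended RCPLD to nonsmooth systems with complementarity constraints and proved that it implies Mordukhovich (M-) stationarity of local minimizers. They also gave sufficient conditions for it to hold for (CP), together with two examples. The condition is recommended for nonconvex lower levels in \cite{Ye}, and its applicability to bilevel programs is one of the motivations of \cite{XuYe2}.

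To state it, let $z^*$ be feasible for (CP), and define, with all functions evaluated at $z^*$,
\begin{gather*}
I_G^*:=\{i:G_i=0\},\qquad \I:=\{i:g_i=0<u_i\},\\
\J:=\{i:g_i=0=u_i\},\qquad \K:=\{i:g_i<0=u_i\}.
\end{gather*}
Every feasible point of (KP) near $z^*$ is a zero of the mapping
\[
E:=(\nabla_yL,\ h,\ g_{\I},\ u_{\K},\ H).
\]
Let $E_B$ consist of components of $E$ whose gradients at $z^*$ form a basis of $\rge\nabla E(z^*)^T$. For (CP), \cite[Definition 1.1]{XuYe} reads as follows.

\begin{defn}\label{def:rcpld}
RCPLD holds for {\rm (CP)} at $z^*$ if the following two conditions are satisfied.
\begin{itemize}
\item[\rm (i)] $\nabla E$ has constant rank near $z^*$.
\item[\rm (ii)] Let $I_1\subseteq I_G^*$ and $I_2,I_3\subseteq\J$, and consider the family
\begin{equation}\label{family}
\{\xi\}\cup\{\nabla E_i(z)\}_{i\in B}\cup\{\nabla G_i(z)\}_{i\in I_1}\cup\{\nabla g_i(z)\}_{i\in I_2}\cup\{-\nabla u_i\}_{i\in I_3},
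\end{equation}
with or without the member $\xi\in\partial w(z)$. Suppose that a nontrivial linear combination of it vanishes at $(z^*,\xi^*)$, in which $\xi^*$ and the $\nabla G_i$ have nonnegative coefficients, and for each $i\in\J$ the coefficients of $\nabla g_i$ and $-\nabla u_i$ (zero if absent) are both positive or have product zero. Then the family is linearly dependent at $(z^k,\xi^k)$ for all large $k$, whenever $z^*\ne z^k\to z^*$ and, if $\xi$ is present, $\partial w(z^k)\ni\xi^k\to\xi^*$.
\end{itemize}
RCPLD for {\rm (KP)} is the same condition with $\xi$ always absent. The stronger condition RCRCQ requires {\rm (i)}, and that every family \eqref{family} have the same rank at $(z^k,\xi^k)$ as at $(z^*,\xi^*)$ for all large $k$.
\end{defn}

We ask which bilevel programs satisfy Definition \ref{def:rcpld}. The answer has three parts.

First, suppose that the lower level satisfies the linear independence constraint qualification (LICQ), or has constraints independent of $x$, or satisfies strict complementarity. Then RCPLD forces $w$ to be a function of $E$ (Theorem \ref{thm:red}). Hence (CP) and (KP) have the same feasible points near $z^*$, and RCPLD fails whenever the value function constraint is locally needed. This may be false if none of the three assumptions holds.

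Second, for smooth data, under LICQ and without active upper level constraints, we find all lower level programs for which RCPLD holds (Theorem \ref{thm:nf}). The value function must be smooth and the multipliers locally constant, and the leader can only translate the level sets of the strongly active constraints, carrying $w$ along. Without lower level constraints this means that
\begin{equation}\label{nf}
f(x,y)=V(x)+\varphi(Ay-\chi(x))
\end{equation}
locally, with a constant matrix $A$ and a strongly convex $\varphi$. If $f$ is a polynomial, RCPLD at a single point forces the identity \eqref{nf} on the whole space.

Third, for almost every perturbation of $f$, the sufficient condition of \cite[Theorem 5.2]{XuYe}, that $\nabla E(z^*)$ have full column rank, is also necessary under LICQ (Theorem \ref{thm:gen}). That condition isolates $z^*$ and needs at least $d$ upper level equations.

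To our knowledge, only sufficient conditions for RCPLD for (CP) were known. The negative results of \cite{yz2,BaiYe} exhibit an abnormal multiplier, which does not exclude RCPLD. Mehlitz and Minchenko \cite{MM} apply a different, parametric RCPLD to bilevel programs, in which only gradients in $y$ occur. The rigidity theorems of Jiang, He, Hong and Zhang \cite{JHHZ} concern regularity of the lower level itself at every $x$, and show that it preserves topological and combinatorial invariants. Our third result contrasts with the theorem of Ke, Yao, Ye and Zhang \cite{KYYZ} that partial calmness of the combined program is generic when $d=1$.

Two ideas in the proofs are borrowed. Passing from constant linear dependence of gradients to functional dependence is familiar for smooth constraints \cite{Janin,AMS}. The Legendre transform argument in Section 4 is modeled on the classical fact that a gradient mapping of constant rank has affine fibers \cite{HN}.

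Section 2 collects the tools. Section 3 compares (CP) with the first order approach, and Section 4 contains the classification. Section 5 treats generic programs and the weaker cone continuity property.

Norms are Euclidean, and smooth means $C^\infty$. Functions of $(x,y)$ are also regarded as functions of $z$, and $\nabla$ denotes a gradient or a Jacobian. Directions are written $\dot z=(\dot x,\dot y,\dot u,\dot v)$. We put $T(z):=\ker\nabla E(z)$, and $M$ denotes the zero set of $E$ in a sufficiently small neighborhood of $z^*$. We group the lower level constraints and multipliers as
\[
c:=(h,g_{\I}),\quad \lambda:=(v,u_{\I}),\qquad a:=g_{\J\cup\K},\quad \nu:=u_{\J\cup\K},
\]
and set $\ell:=f+\langle\lambda^*,c\rangle$. Thus $c$, $\nu$, $w$ and $\nabla_y\ell$ vanish at $z^*$.

\section{Background and preliminaries}

For a locally Lipschitz function $\phi$ we write $\widehat\partial\phi$, $\partial\phi$ and $\partial^c\phi={\rm co}\,\partial\phi$ for the regular, limiting and Clarke subdifferentials. The mapping $\partial\phi$ has nonempty values and a closed graph, and is locally bounded.

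\begin{proposition}[{\cite[Exercise 10.7 and Corollary 10.11]{RW}}]\label{calc}
Let $\phi$ be locally Lipschitz.
\begin{itemize}
\item[\rm (i)] If $\Phi$ is $C^1$ and $\nabla\Phi(z)$ is surjective, then $\partial(\phi\circ\Phi)(z)=\nabla\Phi(z)^T\partial\phi(\Phi(z))$. The same formula therefore holds for $\partial^c$.
\item[\rm (ii)] If $\phi=\phi(t,e)$, every regular subgradient of $\phi(\cdot,e)$ at $t$ is the $t$-component of an element of $\partial\phi(t,e)$.
\end{itemize}
\end{proposition}

Since $f$ is $C^1$, we have
\begin{equation}\label{dw}
\partial w(z)=\{\nabla f(z)+(\omega,0,0,0):\ \omega\in\partial(-V)(x)\}.
\end{equation}

Suppose that $\nabla E$ has constant rank near $z^*$. By the rank theorem, $e:=E_B(z)$ can be completed to $C^1$ coordinates $(t,e)$, centered at $z^*$ and ranging over a product of balls, in which $E$ depends on $e$ only. We call them {\em adapted coordinates}. In these coordinates $M=\{e=0\}$, and $T(z)$ is spanned by the $t$-directions. They can be chosen smooth if $E$ is smooth.

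We also need two elementary lemmas.

\begin{lemma}\label{euler}
If $\phi$ is $C^1$ on a ball centered at $0$ and $\phi(\pi)=\langle\nabla\phi(\pi),\pi\rangle$ there, then $\phi(\pi)=\langle\nabla\phi(0),\pi\rangle$.
\end{lemma}
{\bf Proof.} We have $\phi(0)=0$, and $\tau\mapsto\phi(\tau\pi)/\tau$ has derivative zero on $(0,1]$. Let $\tau\downarrow0$. \BOX

Two sets are called linearly isomorphic if a linear bijection between their spans carries one onto the other.

\begin{lemma}\label{convex}
Let $C$ be a compact convex subset of an affine space $\mathcal A\subseteq\R^d$, and let $O\subseteq C$ be nonempty and open in $\mathcal A$. If the sets $\omega-C$, $\omega\in O$, are all linearly isomorphic, then $\mathcal A$ is a point.
\end{lemma}
{\bf Proof.} Otherwise $C$ is a convex body in $\mathcal A$. Let $\sigma$ be its centroid, which is an interior point, and let $\gamma(\omega):=\inf\{\tau>0:\omega-\sigma\in\tau(C-\sigma)\}$. Given $\omega_1,\omega_2\in O$, the hypothesis provides an affine bijection of $\mathcal A$ that maps $C$ onto $C$ and $\omega_1$ to $\omega_2$. It fixes $\sigma$ and hence preserves $\gamma$. So $\gamma$ is constant on $O$. This is impossible, since $\gamma$ increases strictly along every ray from $\sigma$. \BOX

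\section{RCPLD and the first order approach}

In this section the upper level constraints are arbitrary.

\begin{ass}\label{ass}
At least one of the following holds.
\begin{itemize}
\item[\rm (A1)] LICQ holds at $y^*$, that is, $\nabla_y(c,g_{\J})(x^*,y^*)$ has full row rank.
\item[\rm (A2)] The functions $g$ and $h$ do not depend on $x$.
\item[\rm (A3)] Strict complementarity holds, that is, $\J=\emptyset$.
\end{itemize}
\end{ass}
Nothing is assumed about the other points of $S(x^*)$.

\begin{lemma}\label{support}
Let $\psi:=\ell-V=w+\langle\lambda^*,c\rangle$. Under {\rm (A1)} or {\rm (A2)} we have $0\in\widehat\partial\psi(z^*)$. Under Assumption \ref{ass},
\begin{equation}\label{lower}
w(z)\ge-o(\|z-z^*\|)\qquad\mbox{for } z\in M.
\end{equation}
\end{lemma}
{\bf Proof.} Under (A1) or (A2) there is a $C^1$ mapping $y(x)$, with $y(x^*)=y^*$, such that $y(x)$ is feasible for $({\rm P}_x)$ and $c(x,y(x))=0$. In the first case this follows from the implicit function theorem, and in the second we take $y(x)=y^*$. Hence $\psi(x,y)\ge\ell(x,y)-\ell(x,y(x))$. Both sides vanish at $(x^*,y^*)$, and so does the gradient of the right side, because $\nabla_y\ell(x^*,y^*)=0$. This proves the first claim, and \eqref{lower} follows since $w=\psi$ on $M$. Under (A3), $y$ is feasible for $({\rm P}_x)$ whenever $z\in M$, so $w\ge0$ on $M$. \BOX

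\begin{thm}\label{thm:red}
Let $z^*$ be feasible for {\rm (CP)} and let Assumption \ref{ass} hold. Then RCPLD holds for {\rm (CP)} at $z^*$ if and only if it holds for {\rm (KP)} at $z^*$ and
\begin{equation}\label{factor}
w(z)=\Psi(E_B(z))\qquad\mbox{for all $z$ near $z^*$}
\end{equation}
with a Lipschitz function $\Psi$. In this case the feasible sets of {\rm (CP)} and {\rm (KP)} coincide near $z^*$, and $z^*$ is M-stationary for {\rm (CP)} if and only if it is M-stationary for {\rm (KP)}.
\end{thm}
{\bf Proof.} Suppose that RCPLD holds for (CP). It then holds for (KP) by definition. We prove \eqref{factor} in Steps 1 and 2.

Step 1: Let $\Pi(z)$ be the orthogonal projection onto $T(z)$, which is continuous near $z^*$ by the constant rank condition. We claim that for some $\varepsilon>0$,
\begin{equation}\label{gap}
\|\Pi(z)\xi\|\notin(0,\varepsilon)\qquad\mbox{for all $z$ near $z^*$ and all }\xi\in\partial w(z).
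\end{equation}
Otherwise there are $z^k\to z^*$ and $\xi^k\in\partial w(z^k)$ with $0<\|\Pi(z^k)\xi^k\|\to0$. We may assume that $z^k\ne z^*$, since these properties survive if we move $y^k$ slightly and keep $\omega$ in \eqref{dw} fixed. Along a subsequence, $\xi^k\to\xi^*\in\partial w(z^*)$ and $\Pi(z^*)\xi^*=0$. Thus $\xi^*$ is a linear combination of the $\nabla E_i(z^*)$, $i\in B$. By Definition \ref{def:rcpld}(ii) with $I_1=I_2=I_3=\emptyset$, the family $\{\xi^k\}\cup\{\nabla E_i(z^k)\}_{i\in B}$ is linearly dependent for large $k$. The gradients in it are independent, so $\Pi(z^k)\xi^k=0$, a contradiction.

Step 2: Write $w=w(t,e)$ in adapted coordinates. We show that $w$ does not depend on $t$ near the origin; there is nothing to prove if $T(z^*)=\{0\}$. By \eqref{gap} and Proposition \ref{calc}, after decreasing $\varepsilon$ there is $\rho>0$ such that, for $\|t\|,\|e\|\le\rho$, no regular subgradient of $w(\cdot,e)$ at $t$ has norm in $(0,\varepsilon)$. By \eqref{lower} we can decrease $\rho$ so that $w(t,0)\ge-\varepsilon\|t\|/8$ for $\|t\|\le\rho$. Consider the problem
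\begin{equation}\label{prox}
\min_{\|t\|\le\rho}\ w(t,e)+\frac{\varepsilon}{4\rho}\|t-t_0\|^2 .
\end{equation}
For $(t_0,e)=(0,0)$ the objective is zero at $t=0$ and at least $\varepsilon\rho/8$ on the sphere $\|t\|=\rho$. Hence there is $\delta\in(0,\rho)$ such that, for $\|t_0\|,\|e\|<\delta$, every solution $\bar t$ of \eqref{prox} is an interior point. Then $\frac{\varepsilon}{2\rho}(t_0-\bar t)$ is a regular subgradient of $w(\cdot,e)$ at $\bar t$. Its norm is less than $\varepsilon$, so $\bar t=t_0$. Therefore
\[
w(t_0,e)-w(t,e)\le\frac{\varepsilon}{4\rho}\|t-t_0\|^2\qquad\mbox{whenever }\|t\|,\|t_0\|,\|e\|<\delta .
\]
Exchanging $t$ and $t_0$ shows that $w(\cdot,e)$ has derivative zero on $\{\|t\|<\delta\}$. This gives \eqref{factor} with $\Psi(e):=w(0,e)$.

Step 3: Conversely, assume \eqref{factor} and RCPLD for (KP). By Proposition \ref{calc}(i),
\begin{equation}\label{inspan}
\partial w(z)\subseteq\rge\nabla E_B(z)^T=T(z)^\perp\qquad\mbox{for $z$ near $z^*$}.
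\end{equation}
So every family \eqref{family} that contains $\xi$ is linearly dependent, and RCPLD holds for (CP).

Finally, a feasible point of (KP) near $z^*$ lies in $M$, where $w=\Psi(0)=0$. The M-stationarity conditions of the two programs differ only by a nonnegative multiple of an element of $\partial w(z^*)$. By \eqref{inspan} this term can be absorbed into the multipliers of $E$, which have no sign restriction. \BOX

The first example below has the feature found by Mirrlees, a tie between two lower level minimizers. The second shows that Assumption \ref{ass} cannot be replaced by the Mangasarian-Fromovitz constraint qualification (MFCQ).

\begin{eg}\label{eg:tie}\rm
Let $d=s=1$, $f=\frac14y^4-\frac12y^2+xy$ and $z^*=(0,1)$, with no constraints. For $x,y>0$ we have $f(x,-y)<f(x,y)$. So for small $x>0$ the stationary point of $f(x,\cdot)$ near $1$ is feasible for (KP) but not for (CP). By Theorem \ref{thm:red}, RCPLD fails at $z^*$.
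\end{eg}

\begin{eg}\rm
Let $d=s=1$ and $g=(-y,\,-y-2x,\,y-2-x)$, with no other constraints. Let $f=f(y)$ be smooth, equal to $y$ for $y\le\frac12$, equal to $2-y$ for $y\ge\frac32$, and at least $\frac12$ in between. Then $V(x)=-x$ for $|x|<\frac14$, and MFCQ holds at both points of $S(0)=\{0,2\}$. Take $x^*=y^*=0$ and $u^*=(1,0,0)$. All constraint functions of (CP) are affine near $z^*$, so RCPLD holds. Yet for small $x>0$ the point $(x,0,u^*)$ is feasible for (KP) and has $w=x>0$.
\end{eg}

\section{Necessary and sufficient conditions for RCPLD}

We now solve the functional equation \eqref{factor}. In all statements of this section, $f,g,h$ are smooth, there are no upper level equations $(q=0)$, and LICQ holds at $y^*$. We write $z=(x,y,\lambda,\nu)$.

At a point with $(\lambda,\nu)=(\lambda^*,0)$, the space $T(z)$ is defined by
\begin{equation}\label{T}
\begin{gathered}
\nabla^2_{yx}\ell\,\dot x+\nabla^2_{yy}\ell\,\dot y+\nabla_yc^T\dot\lambda+\nabla_yg_{\J}^T\dot u_{\J}=0,\\
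\nabla_xc\,\dot x+\nabla_yc\,\dot y=0,\qquad \dot u_{\K}=0 .
\end{gathered}
\end{equation}
The kernel of the reduced Hessian at $(x^*,y^*)$ is
\[
N:=\{\dot y\in\ker\nabla_yc:\ \nabla^2_{yy}\ell\,\dot y\in\rge\nabla_yc^T\}.
\]
Let $n_0:=\dim N$, and let $n_1$ be the number of components of $c$.

\begin{defn}\label{def:tt}
The lower level program is of translation type at $z^*$ if there are smooth mappings $b(x,t,r)$ and $\beta(x,t,r)$, defined near $(x^*,0,0)\in\R^d\times\R^{n_0}\times\R^{n_1}$ and affine in $t$, with the following properties.
\begin{itemize}
\item[\rm (i)] $b(x^*,0,r)=0$, $\beta(x^*,0,r)=0$ and $\rge\nabla_tb(x^*,0,0)=N$.
\item[\rm (ii)] For all $(x,t,y)$ near $(x^*,0,y^*)$, with $r:=c(x^*,y)$ and $\tilde y:=y+b(x,t,r)$,
\begin{equation}\label{tt}
w(x,\tilde y)=w(x^*,y),\quad c(x,\tilde y)=c(x^*,y),\quad a(x,\tilde y)=a(x^*,y)+\beta(x,t,r).
\end{equation}
\end{itemize}
\end{defn}
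With $t=0$, this says that a change of $x$ translates each level set of $c$, carries $w$ along, and changes the other constraints by a constant on that level set. With $x=x^*$, it says that each degenerate direction comes from an exact symmetry of the same kind.

\begin{thm}\label{thm:nf}
If RCPLD holds for {\rm (CP)} at $z^*$, then the lower level program is of translation type at $z^*$ and
\begin{equation}\label{onto}
\nabla_yg_{\J}(x^*,y^*)\,N=\R^{|\J|}.
\end{equation}
Conversely, if these two conditions hold and $I_G^*=\emptyset$, then RCRCQ, and hence RCPLD, holds for {\rm (CP)} at $z^*$.
\end{thm}
In particular, when the reduced Hessian is nonsingular, RCPLD requires strict complementarity. The proof rests on a lemma and a proposition.

\begin{lemma}\label{vertical}
Let $T_0:=\{\dot z\in T(z^*):\dot x=0\}$. Then \eqref{onto} holds if and only if $\dot u_{\J}=0$ on $T_0$. In this case $\dot z\mapsto\dot y$ is an isomorphism of $T_0$ onto $N$.
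\end{lemma}
{\bf Proof.} By \eqref{T}, a vector $\alpha$ occurs as $\dot u_{\J}$ in $T_0$ if and only if the linear form $\langle\alpha,\nabla_yg_{\J}\,\cdot\,\rangle$ on $\ker\nabla_yc$ equals $-\langle\nabla_{yy}^2\ell\,\dot y,\cdot\,\rangle$ for some $\dot y\in\ker\nabla_yc$. Since the Hessian is symmetric, this happens if and only if the form vanishes on $N$. This proves the first claim. The second follows from \eqref{T}, because $\nabla_yc^T$ is injective. \BOX

The main difficulty is that $V$ is only known to be Lipschitz, and that $({\rm P}_x)$ might have no solution near $y^*$ for $x\ne x^*$. The next result removes both obstacles.

\begin{proposition}\label{smooth}
Suppose that RCPLD holds for {\rm (CP)} at $z^*$. Then
\begin{itemize}
\item[\rm (i)] $(\lambda,\nu)=(\lambda^*,0)$ on $M$;
\item[\rm (ii)] $V$ is smooth near $x^*$;
\item[\rm (iii)] the projection $\dot z\mapsto\dot x$ maps $T(z^*)$ onto $\R^d$.
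\end{itemize}
\end{proposition}
{\bf Proof.} Step 1: The components of $c$ are components of $E$. So by Theorem \ref{thm:red}, on a small neighborhood with smooth adapted coordinates we have $\psi=\Theta(e)$, where $\Theta$ is Lipschitz. Lemma \ref{support} gives $0\in\widehat\partial\Theta(0)$, and hence $0\in\widehat\partial\psi(z)$ at {\em every} $z\in M$. Therefore
\begin{equation}\label{onM}
\nabla_y\ell(x,y)=0,\qquad \omega(z):=\nabla_x\ell(x,y)\in\partial^cV(x)\qquad\mbox{for }z\in M.
\end{equation}
On $M$ we also have $\nabla_yL=0$ and $u_{\K}=0$. Subtracting gives $\nabla_yc^T(\lambda-\lambda^*)+\nabla_yg_{\J}^Tu_{\J}=0$. The rank condition (A1) persists near $z^*$, so (i) follows. Since $T(z)$ is the tangent space of $M$, we have $\dot\lambda=0$ and $\dot\nu=0$ on $T(z)$ for every $z\in M$.

Step 2: For $z\in M$ let $X(z):=\{\dot x:\dot z\in T(z)\}$. We claim that
\begin{equation}\label{Xperp}
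X(z)^\perp\subseteq\{\nabla^2_{xy}\ell\,\dot y:\ (0,\dot y,0,0)\in T(z)\}.
\end{equation}
If $\xi\in X(z)^\perp$, then $(\xi,0,0,0)$ is a linear combination of the rows of $\nabla E(z)$. Let $\eta$ and $\mu$ be the coefficients of the rows that belong to $\nabla_yL$ and to $c$. Comparing the components in $x$, $y$ and $\lambda$ gives
\[
\xi=\nabla^2_{xy}\ell\,\eta+\nabla_xc^T\mu,\qquad 0=\nabla^2_{yy}\ell\,\eta+\nabla_yc^T\mu,\qquad 0=\nabla_yc\,\eta .
\]
By \eqref{T}, the last two equations say that $(0,\eta,\mu,0)\in T(z)$. Hence $\mu=0$ by Step 1, and \eqref{Xperp} follows.

Step 3: We show that $X(\bar z)=\R^d$ at some $\bar z\in M$. By \eqref{onM} and Proposition \ref{calc}(i),
\[
\big(\omega(z)-\partial^cV(x)\big)\times\{0\}=\partial^c\psi(z)=\nabla E_B(z)^T\partial^c\Theta(0)\qquad\mbox{for }z\in M.
\]
The matrix $\nabla E_B(z)^T$ is injective and has range $T(z)^\perp$. So the sets $\omega(z)-\partial^cV(x)$, $z\in M$, are all linearly isomorphic, and each lies in the corresponding space $X(z)^\perp$.

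Choose $\bar z\in M$ at which $\dim X(z)$ is largest. The mapping $z\mapsto x$ on $M$ then has constant rank near $\bar z$. Thus $M_0:=\{z\in M:x=\bar x\}$ is a manifold near $\bar z$, whose tangent vectors at $\bar z$ are the vectors $(0,\dot y,0,0)\in T(\bar z)$. Put
\[
C:=\partial^cV(\bar x),\qquad \mathcal A:=\omega(\bar z)+X(\bar z)^\perp .
\]
We have $\omega(M_0)\subseteq C\subseteq\mathcal A$. By \eqref{Xperp}, the derivative of $\omega:M_0\to\mathcal A$ at $\bar z$ is surjective, so $\omega(M_0)$ contains a nonempty open subset of $\mathcal A$. Lemma \ref{convex} now shows that $\mathcal A$ is a point, that is, $X(\bar z)=\R^d$.

Step 4: By Step 3 there is a smooth mapping $x\mapsto(x,y(x),\lambda^*,0)\in M$, defined near $\bar x$ and passing through $\bar z$. Since $w=0$ on $M$, the function $V(x)=f(x,y(x))$ is smooth near $\bar x$. So $\psi$ is smooth near $\bar z$. As $\bar z$ has coordinates $(\bar t,0)$, the function $\Theta(e)=\psi(\bar t,e)$ is smooth near $0$. But then $\psi$ is smooth near $z^*$ too, which proves (ii).

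Now \eqref{onM} reads $\nabla_x\ell(x,y)=\nabla V(x)$ on $M$ near $z^*$. Differentiating in a direction $(0,\dot y,0,0)\in T(z^*)$ gives $\nabla^2_{xy}\ell\,\dot y=0$. By \eqref{Xperp}, $X(z^*)^\perp=\{0\}$, which is (iii). \BOX

The hypothesis $q=0$ is needed here. In \cite[Example 5.2]{XuYe} there is one upper level equation, and RCRCQ holds at a kink of $V$.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:nf}.} Steps 1--3 prove necessity and Steps 4--5 sufficiency.

Step 1: Assume RCPLD. By Proposition \ref{smooth}(i), $\dot u_{\J}=0$ on $T(z^*)$. Lemma \ref{vertical} gives \eqref{onto} and, with Proposition \ref{smooth}(iii), $\dim T(z^*)=d+n_0$. For $j\in\J$ the vector $\nabla u_j$ is a linear combination of the $\nabla E_i(z^*)$, $i\in B$. Apply Definition \ref{def:rcpld}(ii) without $\xi$, with $I_1=I_2=\emptyset$ and $I_3=\{j\}$. The sign condition holds because $\nabla g_j$ is absent. We obtain $\nabla u_j\in T(z)^\perp$ for all $z$ near $z^*$. Hence, with
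\[
\pi:=(\nabla_yL,\nu),\qquad r:=c,\qquad \eta:=(y,-a),
\]
$T(z)$ is the kernel of the Jacobian of $(\pi,r)$ near $z^*$. The vectors $\pi$ and $\eta$ have the same length, and $\pi(z^*)=0$.

This Jacobian has $d$ fewer rows than columns and a kernel of dimension $d+n_0$, and the rows belonging to $r$ are independent. So we can split $\pi=(\pi',\pi'')$, where $\pi''$ has $n_0$ components, in such a way that the gradients of $(\pi',r)$ form a basis of $T(z)^\perp$. Split $\eta=(\eta',\eta'')$ accordingly. By Proposition \ref{smooth}(iii), $(x,\pi',r)$ can be completed to smooth coordinates $(x,\pi',r,t)$, $t\in\R^{n_0}$, on a product of balls centered at $(x^*,0,0,0)$. The space $T(z)$ is spanned by the $x$- and $t$-directions. Therefore, using \eqref{inspan} for $w$,
\begin{equation}\label{dep}
\pi''=\gamma(\pi',r),\qquad w=w_0(\pi',r)
\end{equation}
with smooth $\gamma$ and $w_0$. Let $\Gamma:=\nabla_{\pi'}\gamma$.

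Step 2: On a level set of $(x,r)$ we have $\nabla_yc\,dy=0$, and hence
\begin{equation}\label{contact}
\langle\pi,d\eta\rangle=\langle\nabla_yL,dy\rangle-\langle\nu,\nabla_ya\,dy\rangle=\langle\nabla_yf,dy\rangle=dw .
\end{equation}
Thus $W:=\langle\pi,\eta\rangle-w$ satisfies $dW=\langle\eta,d\pi\rangle$ on such a level set. It follows that $W$ does not depend on $t$, and that
\begin{equation}\label{legendre}
\nabla_{\pi'}W(x,\pi',r)=\eta'+\Gamma^T\eta'' .
\end{equation}
Differentiating in $t$ gives $\nabla_t\eta'=-\Gamma^T\nabla_t\eta''$. The matrix $\nabla_t\eta$ is injective. Indeed, a $t$-direction keeps $x$, $\nu$ and $\nabla_yL$ fixed, and if also $\dot y=0$, then $\nabla_yc^T\dot\lambda=0$ and so $\dot z=0$. Hence the square matrix $\nabla_t\eta''$ is invertible. After shrinking the neighborhood we may therefore choose $t=\eta''-\eta''(z^*)$.

Now \eqref{dep} and \eqref{contact} give $0=\nabla_tw=\pi''-\Gamma\pi'$, that is, $\gamma=(\nabla_{\pi'}\gamma)\pi'$. By Lemma \ref{euler}, $\Gamma=\Gamma(r)$ depends on $r$ only, and $\pi''=\Gamma(r)\pi'$.

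Step 3: From this identity and \eqref{legendre},
\[
\langle\nabla_{\pi'}W,\pi'\rangle-W=\langle\pi,\eta\rangle-W=w_0(\pi',r).
\]
The right side does not depend on $x$. So Lemma \ref{euler} applies to $W(x,\cdot,r)-W(x^*,\cdot,r)$, and this difference equals $\langle b_0(x,r),\pi'\rangle$, where $b_0$ is smooth and $b_0(x^*,r)=0$. Then \eqref{legendre} yields
\begin{equation}\label{shift}
\eta(x,\pi',r,t_0+t)-\eta(x^*,\pi',r,t_0)=\big(b_0(x,r)-\Gamma(r)^Tt,\ t\big).
\end{equation}
Return the components to the order $\eta=(y,-a)$, and write the right side as $(b(x,t,r),-\beta(x,t,r))$. Given $y$ near $y^*$, let $(x^*,\pi',r,t_0)$ be the coordinates of $(x^*,y,\lambda^*,0)$. The point with coordinates $(x,\pi',r,t_0+t)$ has the same values of $w$ and $c$, so \eqref{shift} gives \eqref{tt}. The $t$-directions at $z^*$ span $T_0$, and hence $\rge\nabla_tb(x^*,0,0)=N$ by Lemma \ref{vertical}. This proves necessity.

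Step 4: Conversely, assume translation type and \eqref{onto}. Then $V(x)=f(x,y^*+b(x,0,0))$ is smooth. Differentiate \eqref{tt} with respect to $y$ in a direction $\dot y\in\ker\nabla_yc(x^*,y)$. The derivative of $r$ is zero, so that of $\tilde y$ is $\dot y$. We get $\nabla_yc(x,\tilde y)\dot y=0$, and by LICQ the kernels of $\nabla_yc(x,\tilde y)$ and $\nabla_yc(x^*,y)$ coincide. We also get that the derivatives of $f$ and $a$ in $y$ at the two points agree on this kernel. Hence for each $(\lambda,\nu)$ there is a unique $\tilde\lambda$, smooth in all variables, such that
\[
\nabla_yL(x,\tilde y,\tilde\lambda,\nu)=\nabla_yL(x^*,y,\lambda,\nu).
\]
Put $\Xi(x,t,y,\lambda,\nu):=(x,\tilde y,\tilde\lambda,\nu)$. Since $\Xi(x^*,0,y,\lambda,\nu)=(x^*,y,\lambda,\nu)$, the Jacobian of $\Xi$ at $(x^*,0,y^*,\lambda^*,0)$ is surjective. So $\Xi$ maps every neighborhood of this point onto a neighborhood of $z^*$. Near this point the $d+n_0$ partial derivatives of $\Xi$ in $(x,t)$ are independent, by Definition \ref{def:tt}(i). The compositions of $E$, $w$ and $\nu$ with $\Xi$ do not depend on $(x,t)$. Therefore, for each $z$ near $z^*$, the space $T(z)$ contains a subspace of dimension $d+n_0$ that is orthogonal to $\nabla w(z)$ and to all $\nabla u_j$, $j\in\J$.

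Step 5: By Lemma \ref{vertical}, $\dim T(z^*)\le d+n_0$, and the dimension of a kernel is upper semicontinuous. So near $z^*$ the subspace of Step 4 is all of $T(z)$. Thus $\nabla E$ has constant rank, and $\nabla w(z)$ and the $\nabla u_j$, $j\in\J$, lie in $\rge\nabla E_B(z)^T$. By \eqref{onto} and Lemma \ref{vertical}, the $\nabla g_j$, $j\in\J$, are independent as linear forms on $T(z^*)$, and hence on $T(z)$ for $z$ near $z^*$. If $I_G^*=\emptyset$, every family \eqref{family} therefore has the constant rank $|B|+|I_2|$, and RCRCQ holds. \BOX

The classification is simplest at an interior solution.

\begin{corollary}\label{interior}
Suppose that $n=0$, $g(x^*,y^*)<0$ and $\nabla_yg$ is a constant matrix (possibly $m=0$). If RCPLD holds for {\rm (CP)} at $z^*$, then \eqref{nf} holds near $(x^*,y^*)$, where $A$ has full row rank, $V,\chi,\varphi$ are smooth, $\chi(x^*)=Ay^*$, and $\nabla^2\varphi(0)$ is positive definite. The converse is true if $I_G^*=\emptyset$. (We allow $A$ to have no rows, in which case $f=V$.)
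\end{corollary}
{\bf Proof.} Here $r$ is absent, $\J=\emptyset$ and $N=\ker\nabla^2_{yy}f(x^*,y^*)$. Assume RCPLD, and choose $A$ of full row rank with kernel $N$. By \eqref{tt} with $x=x^*$, the function $w(x^*,\cdot)$ is locally invariant under translations in $N$. So $w(x^*,y)=\varphi(A(y-y^*))$ with a smooth $\varphi$. The matrix $\nabla^2\varphi(0)$ is nonsingular by the choice of $A$, and positive semidefinite because $y^*$ is an interior minimizer. Taking $t=0$ in \eqref{tt} gives \eqref{nf} with $\chi(x):=A(y^*+b(x,0))$.

Conversely, \eqref{nf} implies $N=\ker A$. Let $A^+$ be a right inverse of $A$, let the columns of $Z$ be a basis of $N$, and put $b(x,t):=A^+(\chi(x)-\chi(x^*))+Zt$. Then the first identity in \eqref{tt} holds, and the third holds with a suitable $\beta$ because $\nabla_yg$ is constant. \BOX

\begin{corollary}\label{poly}
Suppose that $m=n=0$ and $f$ is a polynomial. If RCPLD holds for {\rm (CP)} at one feasible point, then \eqref{nf} holds on all of $\R^d\times\R^s$ with polynomials $V,\chi,\varphi$. In particular, $S(x)=\{y:Ay-\chi(x)\in\varphi^{-1}(0)\}$ for every $x$.
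\end{corollary}
{\bf Proof.} By Corollary \ref{interior}, the derivatives of $f$ along $\ker A$ vanish on an open set, and hence everywhere. So $f(x,y)=P(x,Ay)$ with a polynomial $P$. Setting $x=x^*$ shows that $\varphi$ is a polynomial with $\varphi(0)=0$. Hence
\begin{equation}\label{polyid}
P(x,\eta)=V(x)+\varphi(\eta-\chi(x))\qquad\mbox{for all $\eta$ and all $x$ near $x^*$}.
\end{equation}
Let $U_j$ be the space of vectors $\zeta$ for which the polynomial $\langle\nabla\varphi,\zeta\rangle$ has degree at most $j$. It is the whole space for large $j$, and $U_0=\{0\}$ because $\nabla^2\varphi(0)$ is nonsingular. We prove the following claim by induction on $j$: if a mapping $\chi$ takes values in $U_j$, and the coefficients of the nonconstant monomials in $\eta$ of $\varphi(\eta-\chi(x))$ are polynomials in $x$, then $\chi$ is a polynomial.

This is trivial for $j=0$. For $j\ge1$ write $\chi=\chi_1+\chi_2$, with $\chi_2$ in $U_{j-1}$ and $\chi_1$ in a fixed complement of $U_{j-1}$ in $U_j$. By Taylor's formula, the homogeneous part of degree $j$ of $\varphi(\eta-\chi)-\varphi(\eta)$ equals that of $-\langle\nabla\varphi(\eta),\chi_1\rangle$. This part is an injective linear function of $\chi_1$, so $\chi_1$ is a polynomial. Replacing $\eta$ by $\eta+\chi_1(x)$ shows that the induction hypothesis applies to $\chi_2$, which proves the claim.

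By \eqref{polyid} and the claim, $\chi$ is a polynomial. Hence $P(x,\eta)=P(x,\chi(x))+\varphi(\eta-\chi(x))$ identically. Since $y^*\in S(x^*)$ we have $\min\varphi=0$, and so $V(x)=P(x,\chi(x))$ for all $x$. \BOX

In the following examples there are no upper level constraints.

\begin{eg}\rm
The unconstrained objectives $(y-x)^2$ and $\exp(x)(y-x)^2$ define the same bilevel program. For the first, RCPLD holds at every feasible point. For the second it holds nowhere, because \eqref{nf} would make $\nabla^2_{yy}f(x,x)=2\exp(x)$ locally constant.
\end{eg}

\begin{eg}\rm
The translation may have to depend on the level $r$. Let $d=1$, $s=2$, $g=-y_2$ and $f=y_2+\frac12(y_1-x-xy_2)^2$. Then $S(x)=\{(x,0)\}$, $V=0$ and $u=1$. At $x^*=0$ we have $c=-y_2$, $\J=\emptyset$ and $N=\{0\}$. The only mapping that satisfies \eqref{tt} is $b(x,r)=(x(1-r),0)$. By Theorem \ref{thm:nf}, RCRCQ holds.
\end{eg}

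\section{Applications to generic programs and to cone continuity}

We return to $C^2$ lower level data and arbitrary upper level constraints. Let $\mathcal P$ be a finite dimensional space of $C^2$ functions on $\R^{d+s}$ in which gradients and Hessians can be prescribed at any $d+1$ distinct points. The polynomials of degree at most $3d+2$ form such a space: to prescribe the data at one point and zero data at the others, multiply a quadratic by the cubes of $d$ affine functions, each vanishing at one of the other points but not at the chosen one. To obtain bounded perturbations, multiply these polynomials by $\exp(-\|x\|^2-\|y\|^2)$.

\begin{thm}\label{thm:gen}
Fix $f,g,h,G,H$. For Lebesgue almost every $\theta\in\mathcal P$, the program with lower level objective $f+\theta$ has the following property. Let $z^*$ be any feasible point of {\rm (CP)} such that $V$ is Lipschitz near $x^*$ and Assumption \ref{ass} holds. If RCPLD holds at $z^*$, then
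\begin{itemize}
\item[\rm (i)] $(x,y)=(x^*,y^*)$ at all feasible points of {\rm (KP)} near $z^*$;
\item[\rm (ii)] under {\rm (A1)}, $\nabla E(z^*)$ has full column rank;
\item[\rm (iii)] under {\rm (A1)} or {\rm (A2)}, $q\ge d$.
\end{itemize}
\end{thm}
{\bf Proof.} Step 1: We construct the exceptional set without reference to $V$. Fix disjoint sets $\I,\K\subseteq\{1,\dots,m\}$, and let $T^\theta(z)$ be the kernel of $\nabla E(z)$ for these index sets and the objective $f+\theta$. Fix points $z^i=(x,y^i,u^i,v^i)$, $i=0,\dots,d$, with rational coordinates, a common $x$ and distinct $y^i$. Let $\mathcal Z$ be the set of $\theta$ such that
\begin{itemize}
\item[(a)] each $T^\theta(z^i)$ contains a vector with $(\dot x,\dot y)\ne0$, and
\item[(b)] there is $\omega\in\R^d$ with $\nabla(f+\theta)(z^i)+(\omega,0,0,0)\in T^\theta(z^i)^\perp$ for all $i$.
\end{itemize}
These are semialgebraic conditions on the gradients and Hessians of $f+\theta$ at the points $(x,y^i)$. Moreover the spaces $T^\theta(z^i)$ depend on the Hessians only. Fix Hessians for which (a) holds, and choose corresponding vectors $\dot z^i$. There is $\alpha\in\R^{d+1}\setminus\{0\}$ with $\sum_i\alpha_i\dot x^i=0$. Then (b) implies
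\[
\sum_{i=0}^d\alpha_i\big\langle\nabla(f+\theta)(x,y^i),(\dot x^i,\dot y^i)\big\rangle=0,
\]
a nontrivial linear equation for the gradients. By Fubini's theorem, the tuples of gradients and Hessians that satisfy (a) and (b) form a null set. The affine mapping that sends $\theta$ to its tuple is surjective, so $\mathcal Z$ is a null set too. There are countably many sets $\mathcal Z$, and we take $\theta$ outside their union.

Step 2: Let $z^*$ be as in the statement. By Theorem \ref{thm:red}, there is an open neighborhood of $z^*$ on which $T(z)$ is continuous and \eqref{inspan} holds. Suppose that at some point of it $T(z)$ contains a vector with $(\dot x,\dot y)\ne0$. Then this is true on a nonempty open subset, in which we can choose $z^0,\dots,z^d$ as in Step 1. By \eqref{dw} and \eqref{inspan}, any $\omega\in\partial(-V)(x)$ satisfies (b), contrary to the choice of $\theta$. Hence
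\begin{equation}\label{frozen}
(\dot x,\dot y)=0\qquad\mbox{for all $\dot z\in T(z)$ and all $z$ near $z^*$}.
\end{equation}
So $(x,y)$ is constant on the manifold $M$ near $z^*$, which proves (i). Under (A1), a vector in $T(z^*)$ with $(\dot x,\dot y)=0$ satisfies $\dot u_{\K}=0$ and $\nabla_yc^T\dot\lambda+\nabla_yg_{\J}^T\dot u_{\J}=0$. It is therefore zero, which proves (ii).

Under (A1) or (A2), the matrices $\nabla c$ and $\nabla_yc$ have the same rank $\kappa$ at $(x^*,y^*)$. The pairs $(\dot x,\dot y)$ that are annihilated by $\nabla c$ and $\nabla H$ and satisfy $\nabla^2_{yx}\ell\,\dot x+\nabla^2_{yy}\ell\,\dot y\in\rge\nabla_yc^T$ form a space of dimension at least
\[
d+s-\kappa-q-(s-\kappa)=d-q .
\]
Each such pair extends to an element of $T(z^*)$, so \eqref{frozen} gives (iii). \BOX

Full column rank of $\nabla E(z^*)$ always implies RCPLD, and it is equivalent to the rank hypothesis of \cite[Theorem 5.2]{XuYe}. Under LICQ that test is thus generically exact.

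One might hope to escape the classification by weakening RCPLD. Let $\J=I_G^*=\emptyset$, so that near $z^*$ the constraints of (CP) reduce to $w\le0$ and $E=0$. Put
\[
K(z):=\R_+\partial w(z)+\rge\nabla E(z)^T .
\]
We say that {\em cone continuity} holds at $z^*$ if $\limsup_{z\to z^*}K(z)\subseteq K(z^*)$. For smooth programs this is the weakest constraint qualification under which the approximate KKT conditions imply the KKT conditions \cite{AMRS}; see \cite{Mehlitz} for the nonsmooth theory.

\begin{proposition}\label{ccp}
Suppose that $\J=I_G^*=\emptyset$, that {\rm (A1)} or {\rm (A2)} holds, and that $V$ is strictly differentiable at $x^*$. Then cone continuity at $z^*$ is equivalent to RCPLD for {\rm (CP)} at $z^*$.
\end{proposition}
{\bf Proof.} Put $R(z):=\rge\nabla E_B(z)^T$, a subspace that depends continuously on $z$ near $z^*$. Under RCPLD we have $K(z)=R(z)$ by \eqref{inspan}, so cone continuity holds.

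Conversely, assume cone continuity. Lemma \ref{support} gives $\partial w(z^*)=\{-\nabla c(z^*)^T\lambda^*\}$, so $K(z^*)=R(z^*)$. Suppose that $K(z^k)\ne R(z^k)$ along a sequence $z^k\to z^*$. Since $K(z^k)+R(z^k)=K(z^k)$, the cone $K(z^k)$ contains a unit vector orthogonal to $R(z^k)$. A cluster point of these vectors lies in $K(z^*)$ and is orthogonal to it, which is absurd. So $K(z)=R(z)$ near $z^*$. Hence $\nabla E$ has constant rank, and the family \eqref{family} with $\xi$ is linearly dependent. The family without $\xi$ is independent at $z^*$. Thus RCPLD holds. \BOX

At such points, Theorems \ref{thm:red}, \ref{thm:nf} and \ref{thm:gen} therefore apply to cone continuity as well. At a tie the two conditions can differ.

\begin{eg}\rm
In Example \ref{eg:tie} we have $E=y^3-y+x$, and $T(z)$ is spanned by $\zeta(z):=(1-3y^2,1)$. By Danskin's theorem, $\partial w(z)={\rm co}\{(y-\bar y,E(z)):\bar y\in S(x)\}$. Since $x=\bar y-\bar y^3$ for $\bar y\in S(x)$,
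\[
\big\langle\zeta(z),(y-\bar y,E(z))\big\rangle=-(y-\bar y)^2(2y+\bar y).
\]
Near $z^*=(0,1)$ every $\bar y\in S(x)$ is close to $\pm1$, so this number is nonpositive. At $z^*$ with $\bar y=-1$ it equals $-4$. Hence $K(z)$ lies in the half plane $\{\xi:\langle\zeta(z),\xi\rangle\le0\}$, with equality at $z^*$. Cone continuity thus holds at $z^*$, although the value function constraint is not redundant and RCPLD fails.
\end{eg}

\end{document}
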